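# Primal and Dual Realization of Sets of Strong Slater Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rodríguez and Vicente-Pérez described the strong Slater points of a linear semi-infinite system in $\mathbb R^n$ through a convex cone in $\mathbb R^{n+2}$, which also certifies some of the strict inequalities valid at these points. We determine all the triples formed by a non-empty set of strong Slater points, the set of Slater points and the cone of certified inequalities. In particular, the sets of strong Slater points are exactly the convex $F_\sigma$ sets obtained from their closure by deleting faces. The sets that are both the Slater set and the strong Slater set of one system are exactly the $F_\sigma$ sets that are countable intersections of open convex sets. This class agrees with that of the evenly convex sets which are both $F_\sigma$ and $G_\delta$ if and only if $n\le2$. We also extend the existence theorem for strong Slater points to arbitrary families of blocks of constraints. Finally, we give a necessary and sufficient dual condition for the consistency of any system of strict and weak inequalities defined by proper lower semicontinuous convex functions on $\mathbb R^n$.

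**Keywords** Strong Slater condition · Linear inequality system · Evenly convex set · Existence theorems · Duality

**Mathematics Subject Classification** 52A20 · 90C34 · 15A39

## 1 Introduction

We consider linear inequality systems in $\mathbb R^n$,
$$\sigma:=\{\langle a_t,x\rangle\le b_t,\ t\in T\},\tag{1}$$
with no assumption on the non-empty index set $T$ or on the coefficients $(a_t,b_t)\in\mathbb R^{n+1}$. Let $F$ be the solution set of $\sigma$. A solution is a *Slater point* if all its slacks $b_t-\langle a_t,x\rangle$ are positive, and a *strong Slater point* if their infimum is positive. The sets of such points are denoted by $F_S$ and $F_{SS}$, respectively.

The condition $F_{SS}\ne\emptyset$ governs the stability of a consistent system, as Goberna, López and Todorov showed in [9]. Dual conditions for $F\neq\emptyset$ are classical (see [3, 8]). Those for $F_S\ne\emptyset$ in [10] rely on Fenchel's evenly convex sets [4], and they were carried over in [5] to maxima of compact families of affine functions. In [15, Theorem 3.3], Rodríguez and Vicente-Pérez recovered $F_{SS}$ from the polar of
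$$\mathcal K(\sigma):=\operatorname{cone}\{(a_t,b_t,-1),\,t\in T;\ (0_n,1,-1);\ (0_n,0,1)\},$$
and proved that $F_{SS}\ne\emptyset$ exactly when $(0_n,0,-1)\notin\operatorname{cl}\mathcal K(\sigma)$. By [15, Proposition 3.8], the inequality $\langle a,x\rangle<b$ holds on $F_{SS}$ whenever $(a,b)$ belongs to
$$P(\sigma):=\{(a,b)\in\mathbb R^{n+1}:(a,b,c)\in\operatorname{cl}\mathcal K(\sigma)\text{ for some }c<0\},$$
which we call the *strong dual cone* of $\sigma$.

That work does not determine intrinsically which sets occur on either side of this duality. Its geometric descriptions of $F_{SS}$ [15, Theorems 4.1 and 4.4] require an auxiliary set in $\mathbb R^{n+1}$, and the outcome of the test depends on the set chosen [15, Example 4.2]. For strict convex systems, it obtains a sufficient condition and a different necessary condition for consistency [15, Theorem 5.2].

Our main objective is to find the exact range of the duality in [15]. Section 2 introduces the tools. In Section 3 we first give an elementary extension of the existence theorem in [15] to arbitrary families of blocks of constraints. We then prove the main result, Theorem 3.3, which characterizes all the triples $(F_{SS},F_S,P(\sigma))$ with $F_{SS}\ne\emptyset$. Section 4 derives intrinsic descriptions of $F_{SS}$ and of the pair $(F_{SS},F_S)$, and exhibits a change of behaviour between dimensions two and three. Section 5 closes the gap in [15, Theorem 5.2] and identifies the solution sets of strict convex systems. It also shows that the consistency criterion and the description of $F_{SS}$ fail in every infinite-dimensional Banach space.

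## 2 Margins and the Segment Property

We write conv, cl, int and rint for the convex hull, closure, interior and relative interior. A *cone* is a set stable under multiplication by positive scalars, and $\operatorname{cone}X$ is the smallest convex cone containing $X$ and the origin. The polar $X^\circ:=\{y:\langle x,y\rangle\le0,\ \forall x\in X\}$ satisfies $X^{\circ\circ}=\operatorname{cl}\operatorname{cone}X$.

An $F_\sigma$ set is a countable union of closed sets, and a $G_\delta$ set is a countable intersection of open sets. Convex hulls of compact subsets of $\mathbb R^n$ are compact, so every convex $F_\sigma$ set is the union of an increasing sequence of compact convex sets.

We identify $h=(a,b)\in\mathbb R^{n+1}$ with the affine function $h(x):=b-\langle a,x\rangle$, and we put $h_t:=(a_t,b_t)$ and $\mathbf 1:=(0_n,1)$. For $\emptyset\ne X\subset\mathbb R^n$ and $A\subset\mathbb R^{n+1}$, let
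$$X^{\le}:=\{h:h\ge0\text{ on }X\},\quad X^{<}:=\{h:h>0\text{ on }X\},\quad A^+:=\{x:h(x)>0,\ \forall h\in A\}.$$
The first two sets are the weak and strict dual cones of $X$ (see [5]). The sets of the form $A^+$ are the *evenly convex* sets (see [2, 11]), and they include all closed convex sets and all open convex sets. If $A$ is compact, then $A^+$ is open.

We use two classical facts on the characteristic cone $K(\sigma):=\operatorname{cone}\{h_t,\,t\in T;\ \mathbf 1\}$ (see [8, Corollaries 3.1.1 and 3.1.2]). First, $F\ne\emptyset$ if and only if $-\mathbf 1\notin\operatorname{cl}K(\sigma)$. Second, if $F\ne\emptyset$, then $F^\le=\operatorname{cl}K(\sigma)$. The latter is the non-homogeneous Farkas Lemma.

We say that $C$ has the *segment property* if
$$\lambda x+(1-\lambda)y\in C\qquad\text{for all }x\in C,\ y\in\operatorname{cl}C,\ \lambda\in\,]0,1].$$
This property implies convexity and is preserved by intersections. Hence every evenly convex set has it, an observation that goes back to [4]. Evenly convex sets arise from closed convex sets by deleting exposed faces (see [2, 6]). The segment property allows arbitrary faces.

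**Lemma 2.1** *A convex set $C\subset\mathbb R^n$ has the segment property if and only if $(\operatorname{cl}C)\setminus C$ is a union of faces of $\operatorname{cl}C$.*

*Proof* Assume the segment property and let $z\in(\operatorname{cl}C)\setminus C$. By [14, Theorem 18.2], $z\in\operatorname{rint}\Phi$ for some face $\Phi$ of $\operatorname{cl}C$. If $x\in\Phi\cap C$, then $z=\lambda x+(1-\lambda)y$ for some $y\in\Phi$ and $\lambda\in\,]0,1[$, which gives the contradiction $z\in C$. Thus $\Phi\cap C=\emptyset$.

Conversely, let $x\in C$, $y\in\operatorname{cl}C$ and $\lambda\in\,]0,1]$. Any face containing $\lambda x+(1-\lambda)y$ contains $x$, so it is not one of the deleted faces. □

A *margin* on a non-empty closed convex set $F$ is an upper semicontinuous concave function $g:F\to[0,1]$. We associate with it the sets
$$[g>0]:=\{x\in F:g(x)>0\},\qquad P(g):=\{h:h\ge\gamma g\text{ on }F\text{ for some }\gamma>0\}.$$
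The second construction is close in spirit to the polarity of concave gauges in [1].

**Lemma 2.2** *Let $C$ be a non-empty subset of a closed convex set $F\subset\mathbb R^n$. Then $C=[g>0]$ for some margin $g$ on $F$ if and only if $C$ is an $F_\sigma$ set with the segment property and $\operatorname{cl}C=F$. In that case, $\operatorname{rint}F\subset C$.*

*Proof* The set $C=[g>0]$ is the union of the closed sets $\{x\in F:g(x)\ge1/k\}$. For $x\in C$, $y\in F$ and $\lambda\in\,]0,1]$, we have $g(\lambda x+(1-\lambda)y)\ge\lambda g(x)>0$. This gives the segment property and $\operatorname{cl}C=F$, whence $\operatorname{rint}F=\operatorname{rint}C\subset C$. (For $F_{SS}$, the last two facts appear in [15, Lemma 2.1]; see also [7].)

Conversely, write $C=\bigcup_{j\ge1}C_j$ with each $C_j$ non-empty, compact and convex, and set
$$Z_j:=\{(\lambda x+(1-\lambda)y,\lambda):x\in C_j,\ y\in F,\ 0\le\lambda\le\tfrac12\}.$$
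This set is convex, and $F\times\{0\}\subset Z_j\subset F\times[0,\frac12]$. It is also closed. Indeed, along a convergent sequence in $Z_j$ we may assume that the points $x$ converge, and then so do the points $y$, because $1-\lambda\ge\frac12$.

Therefore $\ell_j(z):=\max\{\lambda:(z,\lambda)\in Z_j\}$ is a margin on $F$. It equals $\frac12$ on $C_j$, and $[\ell_j>0]\subset C$ by the segment property. The uniformly convergent series $g:=\sum_j2^{-j}\ell_j$ defines a margin with $[g>0]=C$. □

We shall also need the following standard consequence of the Farkas Lemma.

**Lemma 2.3** *Let $F\subset\mathbb R^n$ be non-empty, closed and convex, let $\emptyset\ne A\subset F^\le$, and put $u:=\inf_{p\in A}p$. Then $h\ge u$ on $F$ if and only if $h\in\operatorname{cl}(\operatorname{conv}A+F^\le)$.*

*Proof* The affine functions that majorize $u$ on $F$ form a closed convex set containing $A+F^\le$. This proves one implication.

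If $h\ge u$ on $F$, then $h(x)-r\ge0$ is a consequence of the consistent system
$$\{p(x)-r\ge0,\ p\in A;\ \ q(x)\ge0,\ q\in F^\le\}$$
in the variables $(x,r)$. Since $\mathbf 1\in F^\le$, the Farkas Lemma shows that $h(x)-r$ is a limit of functions $\mu_k(p_k(x)-r)+q_k(x)$ with $\mu_k\ge0$, $p_k\in\operatorname{conv}A$ and $q_k\in F^\le$. The coefficient of $r$ gives $\mu_k\to1$, and so $p_k+q_k/\mu_k\to h$. □

## 3 Dual Characterizations

We start by requiring a uniform slack separately on each member of a family of blocks of constraints. For $B\subset T$, define
$$F(B):=\{x\in F:\exists\,\varepsilon>0,\ h_t(x)\ge\varepsilon,\ t\in B\},$$
$$\mathcal D(B):=\{(a_t,b_t,-1),\,t\in B;\ (a_t,b_t,0),\,t\in T\setminus B;\ (0_n,1,-1);\ (0_n,0,1)\},$$
and $\mathcal K(B):=\operatorname{cone}\mathcal D(B)$. For a non-empty family $\mathcal B$ of subsets of $T$, put $F(\mathcal B):=\bigcap_{B\in\mathcal B}F(B)$.

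The families $\{\emptyset\}$, $\{\{t\}:t\in T\}$ and $\{T\}$ give $F$, $F_S$ and $F_{SS}$, respectively. For $\mathcal B=\{T\}$, the next result recovers the criteria in [15, Theorem 3.3 and Proposition 3.7], whose lifting argument we use.

**Theorem 3.1** (Characterizations of $F(\mathcal B)$) *Let $\mathcal B$ be any non-empty family of subsets of $T$.*

- (i) *A point $x$ lies in $F(\mathcal B)$ if and only if, for each $B\in\mathcal B$, there is $\varepsilon\in\,]0,1]$ with $(x,-1,-\varepsilon)\in\mathcal D(B)^\circ$.*
- (ii) *$F(\mathcal B)\ne\emptyset$ if and only if $(0_n,0,-1)\notin\operatorname{conv}\bigcup_{B\in\mathcal B}\operatorname{cl}\mathcal K(B)$. The convex hull may be omitted in this condition.*
- (iii) *The inequality $\langle a,x\rangle<b$ holds on $F(\mathcal B)$ if and only if $(0_n,0,-1)\in\operatorname{cl}\operatorname{cone}(\mathcal D(B)\cup\{(-a,-b,0)\})$ for some $B\in\mathcal B$.*

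*Proof* (i) For $\varepsilon\in\,]0,1]$, the relation $(x,-1,-\varepsilon)\in\mathcal D(B)^\circ$ says that $h_t(x)\ge\varepsilon$ for $t\in B$ and $h_t(x)\ge0$ for $t\notin B$.

(ii) Let $x\in F(\mathcal B)$ and $B_1,\dots,B_m\in\mathcal B$. For small $\varepsilon>0$, the vector $(x,-1,-\varepsilon)$ lies in every $\mathcal D(B_i)^\circ$. Its inner product with $(0_n,0,-1)$ is positive, so $(0_n,0,-1)\notin\operatorname{conv}\bigcup_i\operatorname{cl}\mathcal K(B_i)$.

Now suppose only that $(0_n,0,-1)\notin\operatorname{cl}\mathcal K(B)=\mathcal D(B)^{\circ\circ}$ for each $B\in\mathcal B$. Given $B$, there is $(x,r,s)\in\mathcal D(B)^\circ$ with $s<0$, and necessarily $r\le s$. Dividing by $-r$ and using (i), we get $F(B)\ne\emptyset$. Moreover, $F(B)=[g>0]$ for the margin $g:=\min\{1,\inf_{t\in B}h_t\}$ on $F$. By Lemma 2.2, every $F(B)$ contains the non-empty set $\operatorname{rint}F$.

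(iii) Apply (ii) after adding to $\sigma$ the inequality $\langle-a,x\rangle\le-b$, with an index that belongs to no block. □

When $F\ne\emptyset$, both sides of the duality are governed by the margin $g_\sigma:=\min\{1,\inf_{t\in T}h_t\}$ on $F$, whose values appear in [15, Remark 3.4].

**Lemma 3.2** *If $F\ne\emptyset$, then $F_{SS}=[g_\sigma>0]$ and $P(\sigma)=P(g_\sigma)$.*

*Proof* The first equality is immediate. For the second, read $(h,c)\in\mathbb R^{n+2}$ as the affine function $h(x)+c\varepsilon$ of $(x,\varepsilon)$. Then $\mathcal K(\sigma)$ is the characteristic cone of
$$\{h_t(x)-\varepsilon\ge0,\ t\in T;\ \ 1-\varepsilon\ge0;\ \ \varepsilon\ge0\},$$
because the constant $1$ is the sum of the last two functions. The solution set is $\{(x,\varepsilon):x\in F,\ 0\le\varepsilon\le g_\sigma(x)\}$. For $\gamma>0$, the Farkas Lemma shows that $(h,-\gamma)\in\operatorname{cl}\mathcal K(\sigma)$ if and only if $h\ge\gamma g_\sigma$ on $F$. □

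We now come to the main result. The difficulty is that one margin must produce both prescribed sets, while lowering a margin $g$ to make it vanish at more points may enlarge $P(g)$.

**Theorem 3.3** (Realization of the triple $(F_{SS},F_S,P(\sigma))$) *Let $C,E\subset\mathbb R^n$ and $P\subset\mathbb R^{n+1}$, with $C\ne\emptyset$. There is a system $\sigma$ as in Eq. 1 such that*
$$F_{SS}=C,\qquad F_S=E,\qquad P(\sigma)=P$$
*if and only if the following three conditions are satisfied:*

- (a) *$C$ is an $F_\sigma$ set with the segment property.*
- (b) *$P$ is an $F_\sigma$ cone such that $\mathbf 1\in P\subset C^<$ and $P+C^\le\subset P$.*
- (c) *$E$ is evenly convex and $P^+\subset E\subset\operatorname{cl}C$.*

*Proof* Suppose that $\sigma$ exists. Lemmas 2.2 and 3.2 give (a) and $\operatorname{cl}C=F$, so $C^\le=F^\le$. Condition (b) follows from
$$P=\bigcup_{k\ge1}\{h:h\ge g_\sigma/k\text{ on }F\}.$$
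Every $h_t$ belongs to $P$, so $P^+\subset F_S\subset F$, and (c) holds.

Conversely, assume (a)–(c), and put $F:=\operatorname{cl}C$ and $Q:=F^\le=C^\le$. The cone $P$ is convex, since $P+P\subset P+Q\subset P$. Write $C=\bigcup_jC_j$ and $P=\bigcup_jP_j$ as increasing unions of non-empty compact sets, with $P_1=\{\mathbf 1\}$. Fix $e\in C_1$.

*Step 1. There is a margin $u$ on $F$, positive on $C$, with $P(u)=P$.*

By compactness and (b),
$$m_j:=\min\{h(x):h\in P_j,\ x\in C_j\}>0.$$
Let $A_j:=(j/m_j)P_j$ and $A:=\bigcup_jA_j\subset P$. Then
$$p(x)\ge j\qquad\text{for all }p\in A_j,\ x\in C_j.\tag{2}$$
As $A_1=\{\mathbf 1\}$, the function $u:=\inf_{p\in A}p$ is a margin on $F$.

Let $x\in C_k$. By Eq. 2, $p(x)\ge1$ for all $p\in\bigcup_{j\ge k}A_j$. The remaining members of $A$ lie in a compact subset of $C^<$. Hence $u(x)>0$.

Clearly $P\subset P(u)$. Since $P$ is a cone, the reverse inclusion will follow if every $h$ with $h\ge u$ on $F$ belongs to $P$. By Lemma 2.3, $h=\lim_k(p_k+q_k)$ with $p_k\in\operatorname{conv}A$ and $q_k\in Q$. As $q_k(e)\ge0$, we may assume that $p_k(e)\le h(e)+1$ for all $k$.

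Choose an integer $J\ge2(h(e)+1)$ and let $D:=\operatorname{conv}(A_1\cup\dots\cup A_J)$, a compact subset of $P$. Write $p_k$ as a convex combination of members of $A$. By Eq. 2 at $x=e$, the members outside $A_1\cup\dots\cup A_J$ carry total weight at most $\frac12$. Since $A\subset Q$, it follows that
$$p_k+q_k\in\tfrac12D+Q.$$
This set is closed, because $D$ is compact, and it is contained in $P$ by (b). Thus $h\in P$.

*Step 2. There is a margin $g$ on $F$ with $[g>0]=C$ and $P(g)=P$.*

Lemma 2.2 provides a margin $\ell$ on $F$ with $[\ell>0]=C$. Define
$$g:=\min\{u,\sqrt\ell\,\}.$$
This is a margin with $[g>0]=C$, and $P(u)\subset P(g)$ because $g\le u$.

Now let $h\ge\gamma g$ on $F$, with $\gamma>0$. Put $\kappa:=\sqrt{\ell(e)}\in\,]0,1]$ and choose $\theta\in\,]0,\frac12]$ with $\theta h(e)<\gamma\kappa$. Given $x\in F$, set
$$\delta:=\theta^2u(x),\qquad x':=(1-\delta)x+\delta e.$$
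By concavity, and since $0\le u\le1$,
$$u(x')\ge\tfrac12u(x)\ge\theta\kappa u(x),\qquad\sqrt{\ell(x')}\ge\kappa\sqrt\delta\ge\theta\kappa u(x).$$
Using $h(x)\ge0$, we obtain
$$h(x)+\theta^2u(x)h(e)\ge h(x')\ge\gamma g(x')\ge\gamma\theta\kappa u(x).$$
Hence $h\ge\theta(\gamma\kappa-\theta h(e))\,u$ on $F$. The constant is positive, so $h\in P(u)=P$.

*Step 3. Construction of the system.*

Let $H:=\{h:h>g\text{ on }F\}$. Extended by $-\infty$ outside $F$, the function $g$ is proper, concave and upper semicontinuous. It is therefore the infimum of its affine majorants [14, Theorem 12.1]. Adding positive constants to these majorants, we see that $\inf_{h\in H}h$ equals $g$ on $F$ and $-\infty$ elsewhere. All members of $H$ are positive on $F$.

Let $z\in F\setminus E$. Since $z\notin P^+$ and $P\subset Q$, some $p_z\in P$ vanishes at $z$. By Step 2, we can rescale it so that $p_z\ge g$ on $F$. Since $E$ is evenly convex, there is $q_z\in E^<$ with $q_z(z)\le0$. The inclusions $C\subset P^+\subset E$ give $q_z\in Q$, and so $q_z(z)=0$. Thus $p_z+q_z$ majorizes $g$ on $F$, is positive on $E$ and vanishes at $z$.

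Let $\sigma$ be the system whose set of coefficients is $H\cup\{p_z+q_z:z\in F\setminus E\}$. Its solution set is $F$, its set of Slater points is $E$, and $g_\sigma=g$. Lemma 3.2 and Step 2 complete the proof. □

**Remark 3.4** Condition (b) implies that $C^\le+\delta\mathbf 1\subset P$ for every $\delta>0$. Hence $\operatorname{cl}P=C^\le$ and $P^+\subset\operatorname{cl}C$. Thus $E=\operatorname{cl}C$ always satisfies (c), and (a) and (b) alone characterize the pairs $(F_{SS},P(\sigma))$ with $F_{SS}\ne\emptyset$.

It also follows that $P$ has the segment property, so the primal set and the dual cone belong to the same class of sets. The smallest cone satisfying (b) is
$$P_0:=\bigcup_{k\ge1}\left(\tfrac1k\mathbf 1+C^\le\right)=\{h:\inf\nolimits_Ch>0\}.$$

The equality $P(\sigma)=F_{SS}^<$ means that the sufficient condition in [15, Proposition 3.8(ii)] is also necessary. We can now tell for which sets this can be arranged.

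**Corollary 3.5** *Let $C\subset\mathbb R^n$ be a non-empty $F_\sigma$ set with the segment property.*

- (i) *Some system with $F_{SS}=C$ satisfies $P(\sigma)=C^<$ if and only if $C^<$ is an $F_\sigma$ set.*
- (ii) *Every system with $F_{SS}=C$ satisfies $P(\sigma)=C^<$ if and only if each affine function that is positive on $C$ has a positive infimum on $C$.*

*Proof* The cone $C^<$ meets all the requirements in (b), except possibly that of being $F_\sigma$. This gives (i). For (ii), the cone $P_0$ is realizable, and every realizable cone lies between $P_0$ and $C^<$. □

**Example 3.6** Let $\Delta$ be the open unit disc in $\mathbb R^2$, $\mathbb S$ its boundary, and $N$ a countable dense subset of $\mathbb S$. The set $C:=\Delta\cup N$ satisfies (a). However, $\{y\in\mathbb S:(y,1)\in C^<\}=\mathbb S\setminus N$ is not $F_\sigma$, by the Baire category theorem. Therefore $P(\sigma)\ne C^<$ for every system with $F_{SS}=C$.

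## 4 Geometry

Theorem 3.3 yields a description of the sets of strong Slater points that involves no auxiliary set.

**Theorem 4.1** (Intrinsic geometry of $F_{SS}$) *For $C\subset\mathbb R^n$, the next three properties are equivalent:*

- (i) *$C$ is the set of strong Slater points of a linear system.*
- (ii) *$C$ is the set of strong Slater points of a countable linear system.*
- (iii) *$C$ is a convex $F_\sigma$ set and $(\operatorname{cl}C)\setminus C$ is a union of faces of $\operatorname{cl}C$.*

*Proof* The system $\{\langle0_n,x\rangle\le0\}$ handles $C=\emptyset$. For $C\neq\emptyset$, the equivalence of (i) and (iii) follows from Lemma 2.1 and Theorem 3.3, where we may take $P=P_0$ and $E=\operatorname{cl}C$. Finally, replacing the set of coefficients by a countable dense subset does not change $\inf_th_t$. □

**Example 4.2** The set $\Delta\cup(\mathbb S\setminus N)$ is evenly convex but not $F_\sigma$, so it is never a set of strong Slater points. In the other direction, [15, Example 2.4] gives a set of strong Slater points that is not evenly convex. An open square together with one vertex is convex and $F_\sigma$, but it violates the facial condition in (iii).

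We next describe how $F_{SS}$ can be placed inside $F_S$.

**Theorem 4.3** (Geometry of the pair $(F_{SS},F_S)$) *Let $C,E\subset\mathbb R^n$, with $C\ne\emptyset$.*

- (i) *Some system satisfies $F_{SS}=C$ and $F_S=E$ if and only if $C$ is an $F_\sigma$ set with the segment property, $E$ is evenly convex, and $C\subset G\subset E\subset\operatorname{cl}C$ for some countable intersection $G$ of open convex sets.*
- (ii) *Some system satisfies $F_{SS}=F_S=C$ if and only if $C$ is an $F_\sigma$ set and a countable intersection of open convex sets.*

*Proof* (i) Given the system, write $P(\sigma)=\bigcup_jP_j$ with $P_j$ compact. By Theorem 3.3, $G:=P(\sigma)^+=\bigcap_jP_j^+$ has the required properties.

Conversely, let $G=\bigcap_kU_k$ with $U_k$ open and convex, and fix $e\in C$. The set
$$H_k:=\{h\in U_k^\le:h(e)=1\}$$
contains $\mathbf 1$, and it is compact because $U_k$ contains a ball around $e$. Its members are positive on the open set $U_k$, so the separation theorem gives $H_k^+=U_k$. Put
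$$P:=\bigcup_{k,m\ge1}\left(\tfrac1mH_k+C^\le\right).$$
Each set in this union is closed. Since $H_k\subset C^\le$, we have $\lambda H_k\subset\frac1mH_k+C^\le$ whenever $\lambda\ge\frac1m$, so $P$ is a cone. Thus $P$ satisfies (b). Moreover, $P^+\subset G\subset E$, and Theorem 3.3 applies.

(ii) Take $E=C$ in (i). An intersection of open convex sets is evenly convex, and so it has the segment property. □

In particular, a set that equals both $F_S$ and $F_{SS}$ is evenly convex, $F_\sigma$ and $G_\delta$. The set in Example 3.6 is not $G_\delta$. It is the Slater set of one system and the strong Slater set of another, but never both for the same system.

Whether these three necessary conditions suffice depends on the dimension. The question is related to Klee's problem on generating convex Borel sets through convex sets (see [16]).

**Theorem 4.4** (The role of the dimension)

- (i) *If $n\le2$, every evenly convex $G_\delta$ subset of $\mathbb R^n$ is a countable intersection of open convex sets.*
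- (ii) *If $n\ge3$, there is an evenly convex subset of $\mathbb R^n$ that is a difference of two compact sets but is not a countable intersection of open convex sets.*

*Consequently, the non-empty sets realizable as $F_S=F_{SS}$ coincide with the non-empty evenly convex sets that are both $F_\sigma$ and $G_\delta$ if and only if $n\le2$.*

*Proof* (i) Let $G\ne\emptyset$ be evenly convex and $G_\delta$, and put $F:=\operatorname{cl}G$. The set $F$ is the intersection of its open $1/k$-neighbourhoods. It therefore suffices to exclude the points of $F\setminus G$ with countably many open convex sets containing $G$. Each single point can be excluded by an open halfspace. If $\dim F\le1$, then $F\setminus G$ has at most two points. So assume that $\dim F=2$, and fix $e\in\operatorname{int}F\subset G$.

Call *edges* the one-dimensional faces of $F$. There are countably many of them, since their relative interiors are disjoint and open in the boundary of $F$. If a relative interior point of an edge lies outside $G$, an open halfspace that contains $G$ and excludes this point excludes the whole edge. Otherwise, at most two points of the edge lie outside $G$. This deals with all points on edges.

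The set $F\setminus G$ is a countable union of compact sets. Let $L$ be one of them, and let $L'$ consist of the points of $L$ lying on no edge. For $z\in L'$, choose $p_z\in F^\le$ with $p_z(z)=0$ and $p_z(e)=1$. The set $H:=\operatorname{cl}\{p_z:z\in L'\}$ is compact, so $H^+$ is an open convex set disjoint from $L'$. It remains to show that $G\subset H^+$.

Suppose that $h\in H$ vanishes at some $c\in G$. We may write $h=\lim_kp_{z_k}$ with $z_k\in L'$ and $z_k\to z\in L$. Then $h(z)=0$ and $z\ne c$, so $F\cap\{h=0\}$ is an edge. In particular, $h(z_k)>0$.

By even convexity, there is $q\in G^<$ with $q(z)=0$ and $q(c)=1$. The functions $q,h,\mathbf 1$ form a basis of the affine functions, and so
$$p_{z_k}=\alpha_kq+\beta_kh+\delta_k\mathbf 1,\qquad\alpha_k\to0,\quad\beta_k\to1,\quad\delta_k=p_{z_k}(z)\ge0.$$
Evaluating at $z_k$ gives $0<\beta_kh(z_k)\le|\alpha_k|q(z_k)$ for large $k$. Hence $h(z_k)/q(z_k)\to0$. Now
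$$z_k=z+\big(q(z_k)-q(e)h(z_k)\big)(c-z)+h(z_k)(e-z),$$
where both coefficients tend to zero and are eventually positive. Thus $z_k$ is eventually interior to the triangle with vertices $z,c,e$. This gives $z_k\in\operatorname{int}F\subset G$, a contradiction.

(ii) It suffices to treat $n=3$, since the example can then be placed in $\mathbb R^3\times\{0_{n-3}\}$. Choose two dense sequences $\{y_j\}$ and $\{w_j\}$ in $\mathbb S$ with disjoint ranges. Put
$$s_j:=\frac1j\min_{i\le j}\big(1-\langle y_i,w_j\rangle\big)>0,\qquad r_j:=\frac{s_j}{4j}\le\frac12,$$
$$Y_j:=(y_j,1/j),\qquad W_j:=((1-r_j)w_j,-s_j),\qquad\Gamma:=\mathbb S\times\{0\}.$$
The set $M:=\Gamma\cup\{Y_j,W_j:j\ge1\}$ is compact, and hence so is $F:=\operatorname{conv}M$. Let $C:=F\setminus\Gamma$.

We first check that $C$ is evenly convex. For $y\in\mathbb S$, consider the affine function
$$p_y(x,\xi):=1-\langle y,x\rangle+\beta\xi,\qquad(x,\xi)\in\mathbb R^2\times\mathbb R,$$
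where $\beta:=1/(4i)$ if $i$ is the first index with $y=y_i$, and $\beta:=0$ if there is no such index. This function vanishes at $(y,0)$. It is positive on the rest of $\Gamma$ and at every $Y_j$. Moreover,
$$p_y(W_j)=r_j+(1-r_j)\big(1-\langle y,w_j\rangle\big)-\beta s_j>0.$$
This is clear when $\beta=0$. When $\beta=1/(4i)$, the first term exceeds $\beta s_j$ for $j<i$, and the second is at least $s_j/2$ for $j\ge i$. Thus $p_y$ is positive on $F\setminus\{(y,0)\}$, and $C=F\cap\{p_y:y\in\mathbb S\}^+$ is evenly convex.

Suppose that $C$ is a countable intersection of open convex sets. By the Baire category theorem, one of them, say $U$, misses an open arc of $\Gamma$. Choose $i$ with $(y_i,0)$ in this arc, and $\rho>0$ such that $U$ contains the open ball of radius $2\rho$ around $Y_i$. Then choose $j$ such that $(w_j,0)$ lies in the arc, $\|w_j-y_i\|<\rho$ and $4ij\rho>1$.

The points $W_j$ and $((1+\rho)w_j,1/i)$ belong to $U$. The segment joining them contains $(\lambda w_j,0)$, where
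$$\lambda=1+\frac{\rho s_j-r_j/i}{s_j+1/i}>1.$$
Since $0_3\in C\subset U$, convexity gives $(w_j,0)\in U$, a contradiction.

The final assertion follows from (i), (ii) and Theorem 4.3(ii). □

## 5 Application to Convex Systems with Strict Inequalities

Let $f_t:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, $t\in T$, be proper lower semicontinuous convex functions, and let $T_0\subset T$. We consider the system
$$\tau:=\{f_t(x)<0,\ t\in T_0;\ \ f_t(x)\le0,\ t\in T\setminus T_0\}\tag{3}$$
and the cone
$$K(\tau):=\operatorname{cone}\Big(\{\mathbf 1\}\cup\bigcup_{t\in T}\operatorname{epi}f_t^*\Big),$$
where $\operatorname{epi}f_t^*$ is the epigraph of the conjugate of $f_t$. With our identification, $\operatorname{epi}f_t^*$ is the set of affine majorants of $-f_t$, and $-f_t$ is their infimum.

The next criterion requires no constraint qualification, continuity or restriction on the index sets. For $T_0=T$, it replaces the two one-sided conditions in [15, Theorem 5.2] by an equivalence.

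**Theorem 5.1** (Exact condition for the consistency of $\tau$) *The system in Eq. 3 is consistent if and only if*
$$(0_n,-1)\notin\operatorname{cl}K(\tau)\quad\text{and}\quad0_{n+1}\notin\operatorname{cl}\big(\operatorname{epi}f_t^*+K(\tau)\big)\ \text{ for all }t\in T_0.\tag{4}$$

*Proof* The set $F:=\{x:f_t(x)\le0,\ t\in T\}$ is the solution set of the linear system with coefficients in $\bigcup_t\operatorname{epi}f_t^*$. Its characteristic cone is $K(\tau)$. Hence the first condition in Eq. 4 means that $F\ne\emptyset$, and in that case $F^\le=\operatorname{cl}K(\tau)$.

Assume that $F\ne\emptyset$ and let $t\in T_0$. Lemma 2.3, applied to the convex set $A=\operatorname{epi}f_t^*$, shows that $0_{n+1}\in\operatorname{cl}(\operatorname{epi}f_t^*+K(\tau))$ if and only if $f_t\ge0$ on $F$. So the second condition says that each set $\{x\in F:f_t(x)<0\}$, $t\in T_0$, is non-empty.

This is clearly necessary for consistency. It is also sufficient: by Lemma 2.2, applied to the margins $\min\{1,-f_t\}$, all these sets then contain $\operatorname{rint}F$. □

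The sufficient condition in [15, Theorem 5.2] was shown there not to be necessary. The necessary condition in that theorem asks for an open halfspace that contains $\{\mathbf 1\}\cup\bigcup_t\operatorname{epi}f_t^*$ and omits the origin. The next example shows that it is not sufficient.

**Example 5.2** Let $f_1(x):=-\sqrt x$ on $[0,+\infty[$, with value $+\infty$ elsewhere, and let $f_2(x):=f_1(-x)$. The system $\{f_1(x)<0,\ f_2(x)<0\}$ is inconsistent. We have $f_1^*(a)=-1/(4a)$ for $a<0$, $f_1^*(a)=+\infty$ for $a\ge0$, and $f_2^*(a)=f_1^*(-a)$. Thus the halfplane $\{(a,b):b>0\}$ contains $\mathbf 1$ and both epigraphs. On the other hand, Eq. 4 detects the inconsistency, since $(-k,\frac1{4k})+(k,\frac1{4k})\to0_2$.

Strict linear systems define the evenly convex sets. Their convex counterparts define the following larger class.

**Theorem 5.3** (Geometry of the solution set of $\tau$) *Let $C\subset\mathbb R^n$.*

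- (i) *$C=\{x:f(x)<0\}$ for a proper lower semicontinuous convex function $f$ if and only if $C$ is an $F_\sigma$ set with the segment property.*
- (ii) *$C$ is the solution set of a system as in Eq. 3 if and only if it has the segment property. In that case, all the inequalities can be taken strict.*

*Proof* The function $f=0$ handles the empty set, so let $C\ne\emptyset$ and $F:=\operatorname{cl}C$.

(i) The set $\{x:f(x)<0\}$ consists of the strong Slater points of the system with coefficients in $\operatorname{epi}f^*$. Theorem 3.3 therefore gives necessity. Conversely, take the margin $g$ from Lemma 2.2, and put $f:=-g$ on $F$ and $f:=+\infty$ elsewhere.

(ii) Closed convex sets and the sets in (i) have the segment property, and so do their intersections. Conversely, Lemma 2.1 expresses $C$ as the intersection of $F$ with sets $F\setminus\Phi$, where $\Phi$ is a face of $F$ disjoint from $C$. Each $F\setminus\Phi$ is convex and has closure $F$, so it has the segment property by Lemma 2.1. It is also $F_\sigma$, because $\Phi$ is closed [14, Corollary 18.1.1]. Now apply (i) to $F$ and to each $F\setminus\Phi$. □

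We end by showing that finite dimension is essential in Theorems 4.1 and 5.1. We use the face of atomless probability measures, a classical source of examples in Choquet theory (see [13]).

**Proposition 5.4** *Let $X$ be an infinite-dimensional real Banach space.*

- (i) *There is an inconsistent system of strict inequalities, given by proper lower semicontinuous convex functions on $X$, that satisfies Eq. 4 with weak$^*$ closures.*
- (ii) *There is an $F_\sigma$ subset of $X$ with the segment property that is not the set of strong Slater points of any system of continuous linear inequalities.*

*Proof* Take a normalized basic sequence $\{e_k\}_{k\ge0}$ in $X$ (see [12, Theorem 1.a.5]). Let $\mathcal M$ be the weak$^*$ compact set of Borel probability measures on $[0,1]$, and define
$$J\mu:=\sum_{k\ge0}2^{-k}\Big(\int s^k\,d\mu(s)\Big)e_k.$$
This map is affine and continuous on $\mathcal M$. It is injective because moments determine measures on $[0,1]$. Hence it is a homeomorphism onto the compact convex set $F:=J(\mathcal M)$. Let $x_t$ be the image of the Dirac measure at $t$.

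(i) For $t\in[0,1]$, put $f_t(J\mu):=-\mu(\{t\})$, and $f_t:=+\infty$ outside $F$. These functions are proper, convex and lower semicontinuous, since $\mu\mapsto\mu(\{t\})$ is affine and upper semicontinuous. No probability measure has an atom at every point, so $\tau:=\{f_t(x)<0,\ t\in[0,1]\}$ is inconsistent.

However, the weak$^*$ continuous linear functional $h\mapsto h(x_t)$ is non-negative on $K(\tau)$, is at least $1$ on $\operatorname{epi}f_t^*$, and equals $-1$ at $-\mathbf 1$. Thus Eq. 4 holds.

(ii) Let $C:=\{J\mu:\mu\in\mathcal M\text{ has an atom}\}$. It is the union of the compact sets $\frac1k\{x_t:t\in[0,1]\}+(1-\frac1k)F$, $k\ge1$. It has the segment property, because $\operatorname{cl}C\subset F$ and an atom persists in any convex combination that gives its measure positive weight.

Suppose that $C$ is the set of strong Slater points of $\{h_i(x)\ge0,\ i\in I\}$, with each $h_i$ continuous and affine. The upper semicontinuous function $g:=\min\{1,\inf_ih_i\}$ is positive at every $x_t$. If $m$ denotes Lebesgue measure on $[0,1]$, then
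$$h_i(Jm)=\int_0^1h_i(x_t)\,dt\ge\int_0^1g(x_t)\,dt>0\qquad\text{for all }i\in I.$$
The lower bound does not depend on $i$, so $Jm\in C$. This is impossible, since $m$ has no atoms. □
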